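\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\begin{document}
\title[An Elementary Proof of an Adaptive Risk Bound]{An Elementary Proof of the Adaptive Risk Bound for Correlated Copies of a Drifted Gaussian Process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{abstract}
This paper gives a short proof of Marie's risk bound on the adaptive estimator of the derivative of the drift, computed from correlated copies of a Gaussian process. It involves no chaining, no concentration inequality, no exponential moment and no union bound over the models. The noise is controlled by expanding one square, as in Kingman's bound for queues. The resulting inequality is explicit, with constant $1$ in front of the bias term.
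\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}\label{section_introduction}
Fix $T>0$ and an integer $N\geqslant 1$, and suppose that one observes
\begin{equation}\label{model}
X_t^i=b_0(t)+Z_t^i\textrm{ $;$ }t\in[0,T],\ i\in\{1,\dots,N\}.
\end{equation}
The function $b_0\in C^1([0,T];\mathbb R)$ is unknown. The noise $(Z^1,\dots,Z^N)$ is a nonzero centered Gaussian process with H\"older continuous paths, started from $0$. Its components share a covariance function $R$, and there are a correlation matrix $\Gamma_\star$ and a constant $\mathfrak c_R>0$ such that
\begin{equation}\label{condition_correlation}
\mathbb E(Z_s^iZ_t^k)=\Gamma_\star^{i,k}R(s,t)
\textrm{ $;$ }\forall i,k\in\{1,\dots,N\},\ \forall s,t\in[0,T],
\end{equation}
and
\begin{equation}\label{condition_covariance}
\left|\int_{[0,T]^2}\varphi(s)\psi(t)dR(s,t)\right|
\leqslant\mathfrak c_R\|\varphi\|\cdot\|\psi\|
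\textrm{ $;$ }\forall\varphi,\psi\in C^1([0,T];\mathbb R).
\end{equation}
Take $\varphi_1,\dots,\varphi_N\in C^1([0,T];\mathbb R)$, orthonormal in $\mathbb L^2([0,T],dt)$. To each of the nested spaces $\mathcal S_m={\rm span}\{\varphi_1,\dots,\varphi_m\}$, $m\in\mathcal M_N=\{1,\dots,N\}$, Marie \cite{MARIE25} attaches the following estimator of $b_0'$:
\[
\widehat b_m'=\sum_{j=1}^m\left(\int_0^T\varphi_j(s)d\overline X_s\right)\varphi_j.
\]
The adaptive estimator is $\widehat b'=\widehat b_{\widehat m}'$, where
\begin{equation}\label{criterion}
\widehat m\in\underset{m\in\mathcal M_N}{\rm argmin}\{\gamma_N(\widehat b_m')+{\rm pen}(m)\},
\qquad
\gamma_N(\tau)=\|\tau\|^2-2\int_0^T\tau(s)d\overline X_s,
\end{equation}
ties being broken in any measurable way, and
\[
{\rm pen}(m)=\mathfrak c_{\rm cal}m\mathfrak R_N,\qquad
\mathfrak R_N=\frac{\gamma_R}{N^2}\sum_{i,k=1}^N|\Gamma_\star^{i,k}|,\qquad
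\gamma_R=\int_0^TR(s,s)ds>0.
\]
The main result of \cite{MARIE25} (Theorem 4.8) states that, for $\mathfrak c_{\rm cal}$ large enough,
\begin{equation}\label{Marie_bound}
\mathbb E(\|\widehat b'-b_0'\|^2)\lesssim
\min_{m\in\mathcal M_N}\left\{\min_{\tau\in\mathcal S_m}\|\tau-b_0'\|^2+m\mathfrak R_N\right\}+\mathfrak R_N.
\end{equation}

In \cite{MARIE25}, Inequality (\ref{Marie_bound}) is obtained by chaining on the unit sphere of each model, after Baraud et al. \cite{BCV01}. A shorter route is the Gaussian model selection theory of Birg\'e and Massart \cite{BM01}, whose ordered case is presented in Lacour et al. \cite{LMR17}. Its extension to dependent errors by Caron et al. \cite{CDM21} is the closest earlier result: once Model (\ref{model}) is written in coordinates, (\ref{Marie_bound}) can be deduced from their Theorem 2.1. These proofs share one plan: get an exponential deviation inequality on each model, sum over the models, and integrate the tail. The first stage may come from chaining, from Gaussian concentration, or from the Laplace transform of a quadratic form as in Laurent and Massart \cite{LM00}. For independent errors, ordered selection has also long been studied through random walks (see Woodroofe \cite{WOODROOFE82}). In particular, the risk hull method of Cavalier and Golubev \cite{CG06} bounds the stochastic error at an arbitrary data-driven dimension, and their Lemma 3 gives an exponential bound on the maximum of a chi-square random walk by means of Doob's inequality.

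The proof below needs no deviation inequality. Its probabilistic content is that the first $\kappa$ noise coefficients have expected energy at most $3v\mathbb E(\kappa)$ for \emph{every} random index $\kappa$, where $v$ bounds their covariance matrix. To see this, the noise is made white by adding an independent Gaussian vector, and then two second moments are compared. The rest of the proof is the inequality $(a+b)^2\leqslant 2a^2+2b^2$, used once if $\widehat m$ is below a given dimension and once if it is above.

Each of these devices is classical. Adding a Gaussian vector is a standard comparison argument (see Anderson \cite{ANDERSON55}). The second moment computation is a finite-horizon form of Kingman's \cite{KINGMAN62}, who squared Lindley's recursion to bound the mean waiting time in a queue. The distinction of two cases is familiar from Lepski's method \cite{LEPSKI90}. What is proposed here is their combination, and in particular the use of Kingman's computation in place of the three stages above. It relies on the models being nested, whereas \cite{BM01} and \cite{CDM21} cover general collections.

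Section \ref{section_preliminaries} establishes the two properties of the noise that are needed. The theorem is proved in Section \ref{subsection_main}. Section \ref{subsection_calibration} is a complement on smaller penalties.
\\
\\
{\bf Notations:}
\begin{enumerate}
 \item $\langle.,.\rangle$ and $\|.\|$ are the inner product and the norm of $\mathbb L^2([0,T],dt)$.
 \item $\overline X=\frac1N\sum_{i=1}^NX^i$ and $\overline Z=\frac1N\sum_{i=1}^NZ^i$.
 \item $v=(\mathfrak c_R/\gamma_R)\mathfrak R_N$ and $\lambda=\mathfrak c_{\rm cal}\mathfrak R_N$, so that ${\rm pen}(m)=\lambda m$.
\end{enumerate}

\section{Preliminaries on the noise}\label{section_preliminaries}
The integrals of Section \ref{section_introduction} are Young integrals, that is, limits of Riemann sums. For $\tau\in C^1([0,T];\mathbb R)$ and $t_p=pT/n$,
\begin{align}
\label{simple_sum}
\int_0^T\tau(s)d\overline Z_s
&=\lim_{n\to\infty}\sum_{p=0}^{n-1}\tau(t_p)(\overline Z_{t_{p+1}}-\overline Z_{t_p}),\\
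\label{double_sum}
\int_{[0,T]^2}\tau(s)\tau(t)dR(s,t)
&=\lim_{n\to\infty}\sum_{p,q=0}^{n-1}\tau(t_p)\tau(t_q)\Delta_{p,q}R,
\end{align}
where $\Delta_{p,q}R=R(t_{p+1},t_{q+1})-R(t_p,t_{q+1})-R(t_{p+1},t_q)+R(t_p,t_q)$. Both limits exist by summation by parts, because $\overline Z$ and $R$ are continuous. For $j,m\in\mathcal M_N$, set
\[
\xi_j=\int_0^T\varphi_j(s)d\overline Z_s
\quad{\rm and}\quad
V_m=\sum_{j=1}^m\xi_j^2.
\]

\begin{proposition}\label{noise_law}
The vector $\xi=(\xi_1,\dots,\xi_N)$ is centered and Gaussian, and its covariance matrix $\Sigma$ is such that $vI-\Sigma$ is positive semidefinite.
\end{proposition}

\begin{proof}
Take $a\in\mathbb R^N$ and $\tau=\sum_ja_j\varphi_j$. By (\ref{condition_correlation}), $\overline Z$ has covariance function $\rho R$, where $\rho=N^{-2}\sum_{i,k}\Gamma_\star^{i,k}$. So the sum in (\ref{simple_sum}) is a centered Gaussian variable whose variance is $\rho$ times the sum in (\ref{double_sum}). Its limit $\sum_ja_j\xi_j$ is therefore centered and Gaussian, with variance
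\[
\rho\int_{[0,T]^2}\tau(s)\tau(t)dR(s,t)
\leqslant|\rho|\mathfrak c_R\|\tau\|^2
\leqslant v\sum_{j=1}^Na_j^2
\quad\textrm{by (\ref{condition_covariance})}.\qedhere
\]
\end{proof}

\noindent
The next proposition plays the role of Wald's identity for an index which need not be a stopping time.

\begin{proposition}\label{random_index}
Let $\kappa$ be a random variable with values in $\mathcal M_N$, depending on $\xi$ in any way. For every $\varepsilon>0$,
\begin{equation}\label{random_index_1}
\mathbb E(V_\kappa)\leqslant
v\left((1+\varepsilon)\mathbb E(\kappa)+\frac1\varepsilon-\frac\varepsilon2\right).
\end{equation}
In particular, $\varepsilon=2$ gives $\mathbb E(V_\kappa)\leqslant 3v\mathbb E(\kappa)$.
\end{proposition}

\begin{proof}
First, enlarging the probability space if necessary, take $\eta$ with law $\mathcal N(0,vI-\Sigma)$, independent of $(\xi,\kappa)$. The components of $g=(\xi+\eta)/\sqrt v$ are i.i.d. with law $\mathcal N(0,1)$. Consider the random walk
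\[
U_0=0,\qquad U_k=\sum_{j=1}^k(g_j^2-1-\varepsilon),
\]
for which $\mathbb E(U_1)=-\varepsilon$ and $\mathbb E(U_1^2)=2+\varepsilon^2$. Since $\mathbb E(\xi_j\eta_j\mathbf 1_{j\leqslant\kappa})=0$ for every $j$,
\begin{equation}\label{random_index_2}
\mathbb E(V_\kappa)\leqslant
\mathbb E\Bigg(\sum_{j=1}^\kappa(\xi_j+\eta_j)^2\Bigg)=
v\big((1+\varepsilon)\mathbb E(\kappa)+\mathbb E(U_\kappa)\big).
\end{equation}
Now, separate the first step of the walk:
\[
\max_{1\leqslant k\leqslant N}U_k=U_1+W
\quad{\rm with}\quad
W=\max_{1\leqslant k\leqslant N}(U_k-U_1).
\]
The variable $W$ is square-integrable and independent of $U_1$. It has the same law as $\max\{U_0,\dots,U_{N-1}\}$, and this last maximum lies between $0$ and $|U_1+W|$. Hence
\[
\mathbb E(W^2)\leqslant\mathbb E((U_1+W)^2)=
2+\varepsilon^2-2\varepsilon\mathbb E(W)+\mathbb E(W^2),
\]
that is, $\mathbb E(W)\leqslant 1/\varepsilon+\varepsilon/2$. Thus $\mathbb E(U_\kappa)\leqslant\mathbb E(U_1+W)\leqslant 1/\varepsilon-\varepsilon/2$, and (\ref{random_index_2}) yields (\ref{random_index_1}).
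\end{proof}

\section{Adaptive estimator of $b_0'$}\label{section_estimator}

\subsection{Risk bound on $\widehat b'$}\label{subsection_main}
For $j,m\in\mathcal M_N$, set
\[
\theta_j=\langle b_0',\varphi_j\rangle,\quad
y_j=\theta_j+\xi_j
\quad{\rm and}\quad
B_m=\min_{\tau\in\mathcal S_m}\|\tau-b_0'\|^2=\|b_0'\|^2-\sum_{j=1}^m\theta_j^2.
\]
Since $\overline X=b_0+\overline Z$, one has $y_j=\int_0^T\varphi_j(s)d\overline X_s$ and $\widehat b_m'=\sum_{j=1}^my_j\varphi_j$. So, by orthonormality,
\begin{equation}\label{coordinates}
\|\widehat b_m'-b_0'\|^2=B_m+V_m
\quad{\rm and}\quad
\gamma_N(\widehat b_m')+{\rm pen}(m)=\lambda m-\sum_{j=1}^my_j^2.
\end{equation}

\begin{theorem}\label{main_theorem}
Suppose that (\ref{condition_correlation}) and (\ref{condition_covariance}) hold, and that $\mathfrak c_{\rm cal}\geqslant 12\mathfrak c_R/\gamma_R$. Then,
\[
\mathbb E(\|\widehat b'-b_0'\|^2)\leqslant
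\min_{m\in\mathcal M_N}\left\{\min_{\tau\in\mathcal S_m}\|\tau-b_0'\|^2+
\frac52\mathfrak c_{\rm cal}m\mathfrak R_N\right\}.
\]
\end{theorem}

\begin{proof}
Fix $m\in\mathcal M_N$. The loss is first bounded pathwise, and then integrated.
\\
\\
{\bf Step 1.} If $\widehat m<m$, then (\ref{criterion}) and (\ref{coordinates}) give $\sum_{\widehat m<j\leqslant m}y_j^2\leqslant\lambda(m-\widehat m)\leqslant\lambda m$. Since $\theta_j^2\leqslant 2y_j^2+2\xi_j^2$,
\begin{equation}\label{below}
B_{\widehat m}+V_{\widehat m}=
B_m+\sum_{\widehat m<j\leqslant m}\theta_j^2+V_{\widehat m}
\leqslant B_m+2\lambda m+2V_m.
\end{equation}
If $\widehat m\geqslant m$, then (\ref{criterion}) and (\ref{coordinates}) give $\sum_{m<j\leqslant\widehat m}y_j^2\geqslant\lambda(\widehat m-m)$. Since $\theta_j^2\geqslant y_j^2/2-\xi_j^2$,
\[
B_{\widehat m}+V_{\widehat m}=
B_m-\sum_{m<j\leqslant\widehat m}\theta_j^2+V_{\widehat m}
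\leqslant B_m-\frac\lambda2(\widehat m-m)+2V_{\widehat m}.
\]
In both cases, with $\kappa=\max\{m,\widehat m\}$,
\begin{equation}\label{pathwise}
\|\widehat b'-b_0'\|^2\leqslant B_m+\frac52\lambda m+2V_\kappa-\frac\lambda2\kappa.
\end{equation}
{\bf Step 2 (conclusion).} By Proposition \ref{random_index}, and since $\lambda\geqslant 12v$,
\[
2\mathbb E(V_\kappa)\leqslant 6v\mathbb E(\kappa)\leqslant\frac\lambda2\mathbb E(\kappa).
\]
Taking expectations in (\ref{pathwise}) thus gives $\mathbb E(\|\widehat b'-b_0'\|^2)\leqslant B_m+\frac52\lambda m$, and $m$ is arbitrary.
\end{proof}

\begin{remark}\label{remark_full_strength}
Theorem \ref{main_theorem} contains Theorem 4.8 of \cite{MARIE25}. The latter requires $\mathfrak c_{\rm cal}\geqslant 4\delta^2$, where $\delta$ (see \cite{MARIE25}, Equality (29)) is a sum of positive terms, the first one being
\[
\left(\frac{4\mathfrak c_R}{\gamma_R}(1+h_0)\right)^{\frac12}
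\quad\textrm{with}\quad h_0\geqslant 0.
\]
So every constant admitted there satisfies $\mathfrak c_{\rm cal}\geqslant 16\mathfrak c_R/\gamma_R$. For each of them, Theorem \ref{main_theorem} gives (\ref{Marie_bound}), for the same estimator, with the constant $\max\{1,5\mathfrak c_{\rm cal}/2\}$. The further assumption $\sum_{i,k}|\Gamma_\star^{i,k}|={\rm o}(N^2)$ of \cite{MARIE25} only serves to make $\mathfrak R_N$ tend to $0$, and has not been used.
\end{remark}

\subsection{Back to the calibration constant}\label{subsection_calibration}
The proof of the theorem is complete, and it used Proposition \ref{random_index} with $\varepsilon=2$ only. Leaving $\varepsilon$ free extends (\ref{Marie_bound}) to every $\mathfrak c_{\rm cal}>\mathfrak c_R/\gamma_R$. This is the range of linear penalties reached through concentration in \cite{CDM21}, so the elementary argument loses none of it.

\begin{proposition}\label{small_penalties}
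Suppose that (\ref{condition_correlation}) and (\ref{condition_covariance}) hold, and that $\mathfrak c_{\rm cal}>\mathfrak c_R/\gamma_R$. Define $\varepsilon>0$ by $\lambda=(1+\varepsilon)(1+2\varepsilon)v$. Then,
\[
\mathbb E(\|\widehat b'-b_0'\|^2)\leqslant
\min_{m\in\mathcal M_N}\left\{\left(1+\frac3{\varepsilon^2}\right)B_m+
\left(4+\frac3\varepsilon\right){\rm pen}(m)\right\}+\frac{3v}{\varepsilon^2}.
\]
\end{proposition}

\begin{proof}
Fix $m\in\mathcal M_N$. First,
\[
(1+2\varepsilon)v(\widehat m-m)\leqslant\frac{B_m}\varepsilon+V_{\widehat m}.
\]
This is obvious if $\widehat m\leqslant m$. Otherwise, it follows from $\lambda(\widehat m-m)\leqslant\sum_{m<j\leqslant\widehat m}y_j^2$ and $y_j^2/(1+\varepsilon)\leqslant\theta_j^2/\varepsilon+\xi_j^2$. Taking expectations and applying (\ref{random_index_1}) to $\kappa=\widehat m$,
\[
\varepsilon v\mathbb E(\widehat m)\leqslant\frac{B_m+v}\varepsilon+\lambda m.
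\]
Now, $B_{\widehat m}\leqslant B_m+2\lambda m+2V_m$, by (\ref{below}) if $\widehat m<m$, and because $B_{\widehat m}\leqslant B_m$ otherwise. Since $\mathbb E(V_m)\leqslant vm\leqslant\lambda m$ and $\mathbb E(V_{\widehat m})\leqslant 3v\mathbb E(\widehat m)$,
\[
\mathbb E(B_{\widehat m}+V_{\widehat m})\leqslant
B_m+4\lambda m+\frac{3(B_m+v)}{\varepsilon^2}+\frac{3\lambda m}\varepsilon.\qedhere
\]
\end{proof}

\begin{remark}
The proofs above compare $\widehat m$ with one dimension at a time, so they remain valid when both the selection and the minimum run over a nonempty subset of $\mathcal M_N$. The experiments of \cite{MARIE25}, Section 5.2, use the subset $\{2,\dots,12\}$, $T=1$, $R(s,t)=\sigma^2\min\{s,t\}$ and $\mathfrak c_{\rm cal}=5$. In that case $\mathfrak c_R=\sigma^2$ and $\gamma_R=\sigma^2/2$. With $\mathfrak R_N$ as defined here, the condition of \cite{MARIE25} forces $\mathfrak c_{\rm cal}\geqslant 32$, while Proposition \ref{small_penalties} only asks for $\mathfrak c_{\rm cal}>2$ and so covers the value $5$.
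\end{remark}

\end{document}
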